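# Losing Count of the Lightning: Robust MDPs with Coupled Uncertainty and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Markov decision processes whose parameters may deviate adversarially in at most $D$ stages. The optimal policy counts the deviations, and so uses $D+1$ memory states. We ask what can be guaranteed with only $m$ memory states. If the optimal policy fails with probability $\varepsilon$, then the best $m$-state controller fails, in the worst case over all processes, with probability about $\varepsilon^{1/Q}$. We determine $Q$ up to absolute constants for all $D$ and $m$. It equals $D+1$ for $m=1$, is of order $mD^{1/m}$ for $m\le\ln D$, and is of order $1+\ln(D/m)$ for $\ln D\le m\le D$. The controllers attaining these rates are explicit and deterministic, and the lower bounds allow randomization.

## 1. Introduction

Robust Markov decision processes (MDPs) protect a policy against errors in the model parameters (Nilim & El Ghaoui, 2005; Iyengar, 2005). When uncertainties are uncoupled, a Markovian policy is optimal, but it is often conservative. The "Lightning Does not Strike Twice" (LDST) model of Mannor et al. (2012) is less conservative: in its adaptive version, Nature may change the parameters in at most $D$ stages. The model is solved by adding Nature's remaining budget to the state, so the policy must maintain a counter.

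How much of this counter is needed? In games without randomness the answer is none of it, since optimally resilient strategies for safety objectives can be taken memoryless (Dallal et al., 2016; Neider et al., 2020). For stochastic systems, exact treatments augment the state with the whole budget (Mannor et al., 2012; 2016; Grover et al., 2026). Farhi (2026) evaluates given counter-free policies in a related model, one instance at a time. Wu et al. (2024) study the complexity of deterministic Markovian policies in the non-adaptive LDST model, and note that history can help there by an unbounded factor. We know of no general bound on the cost of compressing the counter.

The following example shows what form such a bound must take. Let $D=1$. A certain state is reached with probability $\sqrt\varepsilon$, or surely if Nature spends its deviation. In that state a cautious action fails with probability $\sqrt\varepsilon$, and a bold action fails only if Nature deviates. A policy that is bold exactly when the deviation has been spent fails with probability at most $\varepsilon$. Every Markovian policy can be made to fail with probability at least $\sqrt\varepsilon/2$. Forgetting thus changes the *exponent* of the failure probability.

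In this paper we determine the order of this exponent for every amount of memory. With no memory, $\varepsilon$ becomes $\varepsilon^{1/(D+1)}$. One bit improves this to $\varepsilon^{\Theta(1/\sqrt D)}$, and $\lceil\ln D\rceil$ memory states improve it to $\varepsilon^{\Theta(1/\ln D)}$. A long plateau follows: $D^{0.99}$ states give an exponent of the same order, and a constant exponent requires $\Omega(D)$ states. Up to $D^{0.99}$ states, the optimal order is attained by a controller that does not count deviations, or even observe them. It only remembers how dangerous the trajectory has become.

Section 2 defines the problem and states the main result. Section 3 constructs the controllers. Section 4 proves the matching lower bounds, and Section 5 concludes.

## 2. Preliminaries

We consider an uncertain MDP with finite horizon $T$, finite state and action sets, and initial state $s_1$. Each state $s$ has nominal transition probabilities and losses $(p^0_s,\ell^0_s)$, which belong to an uncertainty set $\mathcal U_s$. Losses are nonnegative and sum to at most $1$ along every trajectory. The main example is the indicator of failure, but any problem with bounded rewards can be normalized in this way.

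In each stage the decision maker chooses an action. Nature, knowing the history and this action, then chooses $(p,\ell)\in\mathcal U_s$. A choice other than the nominal one is a *deviation*, and at most $D$ deviations are allowed on each trajectory. The *loss* of a policy is its worst-case expected total loss.

Let $f_{T+1}=0$, and for $d\in[0:D]$ define

$$
f_t(s,d)\triangleq\min_a\max\Big\{\ell^0(s,a)+\sum_{s'}p^0(s'|s,a)f_{t+1}(s',d),\ 
\sup_{(p,\ell)\in\mathcal U_s}\Big[\ell(s,a)+\sum_{s'}p(s'|s,a)f_{t+1}(s',d-1)\Big]\Big\},\tag{1}
$$

where the second term is omitted for $d=0$. Let $a_t^*(s,d)$ be a minimizing action. By Theorem 5 of Mannor et al. (2012), it is optimal to play $a_t^*(s,k)$ when $k$ deviations remain, and the optimal loss is $f_1(s_1,D)$.

**Definition 1.** *An $m$-state controller has a memory with $m$ possible values. Its action depends on the stage, the state and the memory. Its next memory value depends on these, on the action, on the next state, and on whether a deviation just occurred. Both rules may be randomized.*

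Thus $m=1$ gives the Markovian policies, and $m=D+1$ suffices for optimality.

**Definition 2.** *Let $W_{D,m}(\varepsilon)$ be the supremum, over all uncertain MDPs with $f_1(s_1,D)\le\varepsilon$, of the infimum loss of an $m$-state controller. The price of forgetting is*

$$Q(D,m)\triangleq\inf\big\{q>0:\ W_{D,m}(\varepsilon)=O(\varepsilon^{1/q})\text{ as }\varepsilon\to0\big\}.$$

In words, $Q$ is the factor by which the number of digits of reliability can shrink. The implied constant may depend on $D$, $m$ and $q$, but not on the horizon or the size of the MDP. Clearly $Q\ge1$. Our main result is the following.

**Theorem 1.** *Let $1\le m\le D$. With absolute implied constants:*

*(a) $Q(D,1)=D+1$.*

*(b) If $m\le\ln D$, then $Q(D,m)=\Theta(mD^{1/m})$.*

*(c) If $m\ge\ln D$, then $Q(D,m)=\Theta(1+\ln(D/m))$.*

*(d) If $m/\ln D\to\infty$ and $D/m\to\infty$, then $Q(D,m)=(1+o(1))\ln(D/m)$.*

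The theorem follows from the bounds in the next two sections. The calculation is deferred to Appendix A.

## 3. Controllers with Bounded Memory

We call the second argument of $f_t(s,d)$ a *level*. Playing $a_t^*(s,d)$ protects against $d$ further deviations. A level below Nature's remaining budget gives no guarantee, while a high level may be expensive. Our controller resolves this tradeoff with an exchange rate between levels and loss. It runs in phases, and moves to a later phase, where it pays less for each level, when its loss-to-go crosses a threshold. Such a crossing is unlikely unless Nature has spent deviations.

Fix a number of phases $J\ge1$, a modulus $w\in[1:D]$, and $\varepsilon\in(0,1)$ with $f_1(s_1,D)\le\varepsilon$. Define

$$
H\triangleq\lfloor D/w\rfloor+1,\quad \rho\triangleq H^{1/J},\quad\theta_i\triangleq\rho^{1-i},\quad
q\triangleq\rho+(\rho-1)\sum_{i=1}^{J-1}(1+\theta_i),\quad g\triangleq\varepsilon^{1/q}.
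$$

The thresholds are

$$F_1\triangleq\varepsilon,\qquad F_{i+1}\triangleq F_i\,g^{-(\rho-1)(1+\theta_i)}\quad(i<J),\qquad F_{J+1}\triangleq\infty,$$

so that $F_J=g^\rho$. Put $f_t(s,d)=0$ for $d<0$. The *score* of an integer level $d\le D$ in phase $i$ is

$$\sigma_{t,i}(s,d)\triangleq\big(1+f_t(s,d)/F_i\big)\,g^{\theta_id/w}.$$

**Algorithm 1** (a controller with $Jw$ memory states)

The memory is a phase $i$, initially $1$, and a residue $b$, initially $D\bmod w$. Ties are broken by a fixed rule. At stage $t$ in state $s$:

1. Call $d\le D$ a *candidate* if $d\equiv b\pmod w$ and $f_t(s,d)\le F_{i+1}$. Choose the candidate $d$ minimizing $\sigma_{t,i}(s,d)$, and play $a_t^*(s,\max\{d,0\})$.
2. Observe the next state $s'$. If a deviation occurred, replace $b$ by $b-1\bmod w$.
3. Among the elements of $\{d-1,d\}$ congruent to $b$, let $\hat d$ minimize $\sigma_{t+1,i}(s',\cdot)$.
4. Replace $i$ by the least $j\ge i$ with $f_{t+1}(s',\hat d)\le F_{j+1}$.

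Step 1 is well defined, since there are always negative candidates and their scores grow as $d\to-\infty$. The level is recomputed in each stage and is not stored.

**Theorem 2.** *The loss of Algorithm 1 is at most $4\cdot8^J\big(1+H\ln(1/g)\big)g$. If $J=1$, it is at most $2\varepsilon^{1/H}$. Consequently, whenever $Jw\le m$,*

$$Q(D,m)\le q\le2+(J+1)\big(H^{1/J}-1\big).\tag{2}$$

*Proof.* Fix a strategy of Nature. At any stage $t\le T+1$, let $k$ be the remaining budget, $i$ the phase, $d$ the level selected by Step 1, and $f=f_t(s,d)$. Define

$$c\triangleq1+(d-k)/w,\qquad z\triangleq g^{\theta_ic},\qquad M\triangleq(1+f/F_i)z.$$

Since $d\equiv k\pmod w$, the number $c$ is an integer, and $c\le H$. For fixed $k$ and $i$, the potential $M$ is proportional to the score, so $d$ minimizes $M$ over the candidates. Initially $D$ is a candidate, which gives $M\le2g$.

Say that the controller *errs* if $d<k$. In that case $c\le0$ and $M\ge1$. We stop the process at the first error, or at stage $T+1$. The total loss is at most the probability of an error plus the expected loss before stopping.

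*One transition.* Consider a stage before stopping, condition on Nature's choice, and let $\ell$ be the loss in this stage. Let $d'=d-1$ if Nature deviates, and $d'=d$ otherwise. At the next stage, level $d'$ gives the same value of $c$. Put $f'=f_{t+1}(s',d')$ and $M^+=(1+f'/F_i)z$. Because $d\ge k$, Equation (1) gives

$$\ell+\mathbb Ef'\le f,\qquad\text{hence}\qquad\mathbb EM^+\le M-z\ell/F_i.\tag{3}$$

Let $\hat f$ and $\hat c$ be the values of $f$ and $c$ for level $\hat d$ at the next stage. The level $d'$ is available in Step 3, and $\hat c\le c+1$. Therefore

$$(1+\hat f/F_i)\,g^{\theta_i\hat c}\le M^+,\qquad g^{\theta_i}\hat f\le F_i+f'.\tag{4}$$

If the phase does not change, then $\hat d$ is a candidate, so the next potential is at most $M^+$.

*One phase.* Let $\mu_i$ be the expected potential at the first stage of phase $i$, counted as zero if the stopped process has no such stage. An *exit* is a transition to a later phase. Summing (3) over phase $i$ gives

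$$\Pr(\text{error in phase }i)+\mathbb E[M^+;\text{exit from }i]+\mathbb E\sum_{\text{phase }i}\frac{z\ell}{F_i}\le\mu_i.\tag{5}$$

In the last phase, $z\ge g^{\theta_JH}=g^\rho=F_J$. Hence the probability of an error and the loss in the last phase together are at most $\mu_1+\dots+\mu_J$. For $J=1$ this is at most $2g=2\varepsilon^{1/H}$, as claimed.

For $i<J$, let

$$\Lambda_i\triangleq\mathbb E\sum_{\text{phase }i}\ell+\mathbb E[f';\text{exit from }i].$$

For a single transition in this phase, put $h=\ell+\mathbb E[f'\mathbf 1_{\rm exit}]$ and $\tilde M=(1+f'\mathbf 1_{\rm no\ exit}/F_i)z$. By (3),

$$\mathbb E\tilde M\le M\Big(1-\frac h{F_i+f}\Big).$$

Since $F_i+f\le2F_{i+1}$, Jensen's inequality gives $\mathbb E\ln\tilde M\le\ln M-h/(2F_{i+1})$. Both $M$ and $\tilde M$ are at least $g^H$, and without an exit the next potential is at most $\tilde M$. We telescope the nonnegative quantity $\ln(M/g^H)$ over the phase, and use $\ln M\le M$ at its first stage. This yields

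$$\Lambda_i\le2F_{i+1}\big(\mu_i+H\ln(1/g)\big).\tag{6}$$

*A change of phase.* Suppose the phase changes from $i$ to $j>i$. Write $A_l=g^{\theta_l\hat c}/F_l$ for $l\le J$, and $B_l=g^{1+\theta_l}/F_{l+1}$ for $l<J$. If $\theta_{l+1}\hat c\ge1+\theta_l$, then $A_{l+1}\le B_l$. Otherwise

$$A_{l+1}/A_l=g^{(\rho-1)(1+\theta_l-\theta_{l+1}\hat c)}\le1.$$

Moreover $B_{l+1}/B_l=g^{\rho-1}\le1$. Thus $A_j\le\max\{A_i,B_i\}$.

By Step 4 we have $F_j<\hat f\le F_{j+1}$, so $\hat d$ is a candidate in phase $j$. Using (4), the new potential is at most

$$2\hat fA_j\le2\hat fA_i+2\hat fB_i\le2M^++2g+2gf'/F_{i+1}.$$

Let $\Gamma=(1+H\ln(1/g))g$. By (5) and (6), exits from phase $i$ contribute at most

$$2\mu_i+2g+4g\big(\mu_i+H\ln(1/g)\big)\le6\mu_i+4\Gamma$$

to $\sum_{j>i}\mu_j$.

*Summation.* The partial sums $S_i=\mu_1+\dots+\mu_i$ satisfy $S_1\le2\Gamma$ and $S_{i+1}\le2\Gamma+6S_i+4i\Gamma$. By induction, $S_i\le8^i\Gamma$. For $i<J$ we have $F_{i+1}\le g$, so by (6) the total loss is at most

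$$S_J+\sum_{i<J}\Lambda_i\le3S_J+2J\Gamma\le4\cdot8^J\Gamma.$$

Finally, (2) follows from $\sum_i\theta_i\le\rho/(\rho-1)$. $\square$

For $w=1$ the controller never uses the observation of deviations. If no state can be visited twice, its guarantee therefore also holds in the non-adaptive LDST model, where Nature secretly changes the parameters of at most $D$ states.

## 4. Lower Bounds

Fix $D$ and $m$, and write $Q=Q(D,m)$. All our lower bounds use one family of MDPs. Its uncertainty sets are line segments, and Nature only needs to deviate at stages fixed in advance.

### 4.1. A Hard MDP

Fix an integer $N\ge1$ and $\delta\in(0,1)$, and let $Y=\lfloor NQ\rfloor+1$. A *position* is a pair $(d,y)\in[-1:D]\times[0:Y]$, with *level* $d$ and *height* $y$. It is *failed* if $d=-1$ or $y=Y$. A *menu* is a nonempty set of unfailed positions. The states are the positions, the menus and an absorbing sink. The initial state is the position $(D,0)$.

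A failed position incurs loss $1$ and leads to the sink. There are no other losses. At a menu, the decision maker chooses one of its positions and moves there. At an unfailed position $(d,y)$, one of the following moves is drawn uniformly:

- **Wait:** stay at $(d,y)$.
- **Gamble:** go to $(d,y+1)$ with probability $\delta$, and otherwise to the sink.
- **Trap:** go to the sink under the nominal parameters, and to $(d-1,y)$ under the deviated parameters.
- **Enter a menu:** there is one such move for each menu containing $(d,y)$.

The uncertainty set is the segment between the nominal and the deviated parameters. Backward induction in (1) shows that, for $0\le k\le d$, the value $f_t(\cdot,k)$ is at most $\delta^{Y-y}$ at $(d,y)$ and at every menu containing it. In particular, the optimal loss is at most $\delta^Y$.

Given a deterministic controller, a *run* is a finite trajectory from $(D,0)$ that avoids the sink, passes at most $D$ traps, and follows the controller's choices when Nature deviates exactly at those traps. Its *weight* is its number of gambles. Its *budget* is $D$ minus its number of traps. If it ends at a position, its level and height are those of that position. None of these notions depends on $\delta$.

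**Lemma 1.** *For every horizon $T$ there is a deterministic $m$-state controller under which no run of weight at most $N$ reaches a failed position by stage $T$.*

*Proof.* Suppose that every deterministic controller has such a run. Let $\kappa>0$ be the smallest probability of drawing a move, which does not depend on $\delta$. Let Nature choose uniformly a set of at most $D$ stages, and use the deviated parameters in those stages. Every deterministic controller then fails with probability at least $(\kappa/2)^T\delta^N$. The same holds for randomized controllers, which become deterministic once all their random choices are drawn in advance.

Hence $W_{D,m}(\delta^Y)\ge(\kappa/2)^T\delta^N$ for all $\delta$. But for $Q<q<Y/N$, Definition 2 gives $W_{D,m}(\delta^Y)=O(\delta^{Y/q})=o(\delta^N)$, a contradiction. $\square$

The runs constructed below have lengths bounded independently of the controller. We take $T$ beyond this bound and fix a controller from Lemma 1. Every run with weight $x\le N$ and budget $k$ that ends at a position $(d,y)$ then satisfies

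$$k\le d,\tag{7}$$

$$y-x\le N(Q-1),\qquad\text{and so}\qquad y\le NQ.\tag{8}$$

Indeed, if $k>d$, appending $d+1$ traps gives a failing run of weight $x$. Appending $Y-y$ gambles always gives a failing run, so $x+Y-y\ge N+1$.

Two runs are *twins* if they end at the same stage, in the same state, with the same memory. Twins remain twins when they are extended by the same moves. Finitely many runs ending at unfailed positions can be made to *meet*: extend them by waiting to a common stage, send them all to the menu of their end positions, and let the controller choose. After a meeting there are at most $m$ classes of twins.

**Theorem 3.** *$Q(D,1)\ge D+1$.*

*Proof.* Take $N=1$. We show that for each $j\le D$ some run of weight $0$ and budget $D-j$ ends at $(D,j)$. This is trivial for $j=0$. Given such a run with $j<D$, append one gamble. Let the result meet the run that consists of $j+1$ traps, which ends at $(D-j-1,0)$. As $m=1$, the two become twins. By (7) for the first run, they choose $(D,j+1)$. The second run now proves the claim for $j+1$. Taking $j=D$ in (8) gives $D\le Q-1$. $\square$

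### 4.2. Confusing Luck with Lightning

A controller with memory sees whether each step was a gamble or a trap. The next lemma shows that it cannot retain this distinction for long. It produces twins of two kinds. The *anchor* has a large budget, and forces the controller to keep a high level. The *passenger* has a small weight, and so makes that level costly. The counting step in the proof is the potential argument that Wang (2024) introduced for deterministic approximate counting.

**Lemma 2.** *Suppose a run of weight at most $x$ and budget at least $k$ ends at $(d,y)$. Let $n,\tau\ge1$ and $\alpha\ge0$ be integers with $n\le k$ and $x+n\tau\le N$, and put $\beta=mn/(\alpha+1)$. Then there are twins ending at a position*

$$\big(d-i,\ y+(n-i)\tau\big),\qquad0\le i\le d-k+\beta.$$

*One, the anchor, has weight at most $N$ and budget at least $k-\beta$. The other, the passenger, has weight at most $x+\alpha\tau$ and budget at least $k-n$.*

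*Proof.* We associate a run with each binary word of length $t\le n$. The empty word gets the given run. To append the letter $1$, append $\tau$ gambles. To append the letter $0$, append one trap. After each letter, let all runs of the new word length meet. These runs have weight at most $N$ and nonnegative budget. By induction, words of length $t$ end at positions $(d-i,\,y+(t-i)\tau)$ with $0\le i\le t$.

For $j\in[0:\alpha]$, let $\phi_t(j)$ be the least number of zeros in a word of length $t$ that is a twin of some word with at most $j$ ones. Every word counts as its own twin. Appending the same letter to two twins shows that

$$\phi_{t+1}(j)\le\phi_t(j)+1,\qquad\phi_{t+1}(j)\le\phi_t(j-1)\quad(j\ge1).$$

The function $\phi_t$ is nonincreasing. It takes at most $m$ values, because each value is the least number of zeros in some class of twins. Hence $\phi_t(j-1)=\phi_t(j)$ for all but at most $m$ indices, counting $j=0$ among the exceptions. So $\sum_j\phi_t(j)$ grows by at most $m$ per letter. As $\phi_0=0$, we get $\phi_n(\alpha)\le mn/(\alpha+1)=\beta$.

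Thus a word with at most $\beta$ zeros is a twin of a word with at most $\alpha$ ones. These give the anchor and the passenger. Applying (7) to the anchor gives $k-\beta\le d-i$. $\square$

Using the lemma on geometrically growing blocks gives the logarithmic bound.

**Theorem 4.** *For every integer $\nu\ge5$,*

$$Q(D,m)\ge\Big(1-\frac4\nu\Big)\ln\frac D{8\nu^4m}.$$

*Proof.* We may assume $D\ge8\nu^4m$. Let $\eta=1/\nu$, $n_1=2\nu^3m$ and $n_{l+1}=\lceil(1+\eta)n_l\rceil$. Let $R$ be the largest index with $n_R\le D/(2\nu)$. Then

$$\frac{n_{l+1}}{n_l}\le1+2\eta,\qquad\sum_{l\le R}n_l\le D,\qquad\sum_l\frac1{n_l}\le\frac1{\nu^2m},\qquad\frac{n_R}{n_1}\ge\frac D{8\nu^4m}.$$

Choose $N$ so that $\tau_l=(1-\eta)N/n_l$ is an integer for all $l\le R$. Put $k_l=D-n_1-\dots-n_l$.

Starting from the trivial run at $(D,0)$, apply Lemma 2 for $l=1,\dots,R$, each time to the previous passenger. Use $k=k_{l-1}$, $n=n_l$, $\tau=\tau_l$ and $\alpha=\nu m$. Every passenger has weight at most $\sum_l\alpha\tau_l\le\eta N$, so the hypotheses of the lemma hold throughout.

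Let $d_l$ be the level after step $l$, and put $c_l=d_l-k_l$, with $c_0=0$. In step $l$ we have $\beta\le\eta n_l$ and $c_l-c_{l-1}=n_l-i$. Hence $c_l\ge(1-\eta)n_l$, and the height grows by $(c_l-c_{l-1})\tau_l$. Summing by parts, the final height $y$ satisfies

$$
\frac yN=(1-\eta)\sum_{l\le R}\frac{c_l-c_{l-1}}{n_l}
\ge(1-\eta)^2\sum_{l<R}\Big(1-\frac{n_l}{n_{l+1}}\Big)
\ge\frac{(1-\eta)^2}{1+2\eta}\ln\frac{n_R}{n_1}.
$$

The last step uses $1-1/r\ge(\ln r)/r$. The theorem follows from (8) and $(1-\eta)^2/(1+2\eta)\ge1-4\eta$. $\square$

### 4.3. Small-Memory Case

For small $m$ we keep $m+1$ runs in disjoint ranges of levels. Whenever they meet, the controller must move one of them up to the position of another. We record this progress as on an odometer. The binomial bookkeeping resembles that of the static-to-dynamic transformations of Bentley & Saxe (1980).

**Theorem 5.** *$mD^{1/m}\le74\,\big(3Q(D,m)+m+1\big)$.*

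*Proof.* Let $u=D!$, $\Delta=mu$, $N=3\Delta$, $\omega=2m^2+1$ and $R=\lfloor3Q\rfloor$. We show that

$$D<3^{m+1}\omega\binom{R+m+1}m.\tag{9}$$

This suffices, because $3\omega\le9^m$, $\binom nm\le(en/m)^m$ and $27e<74$. Suppose that (9) is false.

A *stack* consists of runs $\xi_0,\dots,\xi_m$ ending at positions, integer *digits* $0=r_0\le r_1\le\dots\le r_m$, and positive integer *widths* $\omega_0,\dots,\omega_m$. Writing $b_j=D+1-\sum_{h\ge j}\omega_h$, so that $b_{m+1}=D+1$, we require:

- (i) $\xi_j$ has weight at most $ju$, height at least $r_j\Delta$, budget at least $b_j$, and level at most $b_{j+1}-\omega$;
- (ii) $\omega_j\le3^j\omega\binom{r_j+j}j$.

By (8), all digits are at most $R$. Whenever the digits are at most $R$ and (ii) holds,

$$\sum_j\omega_j\le3^m\omega\binom{R+m+1}m\le\frac D3,\qquad\text{so}\qquad b_j\ge2\omega_j.\tag{10}$$

A *fresh entry* at index $j$ has digit $0$, width $\omega$, and the run that passes $D-b_j$ traps to reach $(b_j,0)$. Making all entries fresh gives a stack. We show that every stack yields another one for which $(r_m,\dots,r_1)$ is lexicographically larger. This is a contradiction, since there are at most $(R+1)^m$ digit vectors.

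*Lifting.* Apply Lemma 2 to each $\xi_j$ with

$$x=ju,\qquad k=b_j,\qquad n=2\omega_j,\qquad\tau=\Delta/\omega_j,\qquad\alpha=\lfloor\omega_j/m\rfloor.$$

By (10), $\tau$ is an integer and $n\le k$. Also $x+n\tau\le3\Delta=N$. We have $\beta<2m^2<\omega$, so the integer $i$ in the lemma is less than $(b_{j+1}-\omega)-b_j+\omega=\omega_j$.

We therefore obtain a pair of twins at a position $P_j$ of height at least $(r_j+1)\Delta$ and level at most $b_{j+1}-\omega$. The passenger has weight at most $(j+1)u$ and budget at least $b_j-2\omega_j$. The anchor has budget greater than $b_j-\omega$, and hence greater than the level of every $P_h$ with $h<j$. By (7), the positions $P_0,\dots,P_m$ are distinct.

*Meeting.* Let all $m+1$ pairs meet. Each pair stays together, and at most $m$ different positions are chosen. So some pair, say pair $h$, chooses a position $P_l$ with $l\ne h$. Applying (7) to its anchor gives $l>h$.

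*The new stack.* Let $j\ge l$ be the largest index with $r_j=r_l$, and keep all entries above $j$. At index $j$, put the passenger of pair $h$, which now ends at $P_l$. Give it digit $r_j+1$ and width

$$\omega_j'=\omega_j+3(\omega_0+\dots+\omega_{j-1}).$$

Its weight is at most $(h+1)u\le ju$. Its height is at least $(r_j+1)\Delta$, and its level is at most $b_{l+1}-\omega\le b_{j+1}-\omega$. Its budget is at least $b_h-2\omega_h\ge b_{j+1}-\omega_j'$. Thus (i) holds, and $r_j+1\le R$ by (8). Since the old digits below $j$ are at most $r_j$,

$$\omega_j'\le3^j\omega\binom{r_j+j}j+3^j\omega\sum_{v=0}^{j-1}\binom{r_j+v}v=3^j\omega\binom{r_j+j+1}j,$$

so (ii) holds as well. Finally, make all entries below $j$ fresh, which is possible by (10). The digits are still nondecreasing by the choice of $j$, and the digit vector has increased lexicographically. $\square$

## 5. Conclusion

We determined, up to absolute constants, how the reliability exponent in the adaptive LDST model depends on the controller's memory. A small memory is well spent on recording how large the loss-to-go has become. Observing the deviations changes the order of the exponent only when the memory has $D^{1-o(1)}$ states.

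These are worst-case statements about small losses. The upper bounds hold for every instance with explicit constants. The hard instances are large, and the lower bounds take $\varepsilon\to0$ with $D$ and $m$ fixed. We have not determined the leading constant in Theorem 1(b) for $m\ge2$.

## Appendix A. Proof of Theorem 1

Part (a) follows from Theorem 2 with $J=w=1$ and from Theorem 3. For the other parts, let $\lambda=\ln(D/m)$.

*Upper bounds.* For (b), take $J=m$ and $w=1$ in (2).

For (c) and (d), choose $J\le m$ and let $w=\lfloor m/J\rfloor\ge m/(2J)$. Then $H\le2D/w\le4Je^\lambda$.

In (c), take $J=\max\{1,\lceil\lambda\rceil\}$, which is at most $m$ because $\lambda\le\ln D\le m$. Then $H^{1/J}\le4e$, and (2) gives $Q=O(1+\lambda)$.

In (d), take $J=\min\{m,\lceil\lambda^2\rceil\}$. Then $J/\lambda\to\infty$ and $\ln H\le(1+o(1))\lambda$, so (2) gives $Q\le(1+o(1))\lambda$.

*Lower bounds.* Theorem 4 with $\nu=5$, together with $Q\ge1$, gives $1+\lambda=O(Q)$ for all $m\le D$. This proves (c). Taking $\nu=\lceil\lambda\rceil$ proves (d).

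In (b) we have $m\le\ln D\le\sqrt D$, so $m\le\ln D\le2\lambda=O(Q)$. Theorem 5 then gives $mD^{1/m}=O(Q)$. $\square$
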